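# The Add-On-1 Regime Corrects Its Own Violations: Sharp Bounds without Exchangeability When Treatment Effects Are Monotone and Waning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The add-on-1 regime supplements every opioid treatment with a nonsteroidal anti-inflammatory drug (NSAID) and otherwise leaves prescribing alone. Existing identification results assume no unmeasured confounding, and their weights discard a patient at the first violation of the regime. We ask how much one violation can matter. Suppose that the patient's unobserved state evolves monotonically, that NSAIDs do not worsen it, and that a recent dose helps at least as much as an older one. We prove that one violation then changes the expected number of later months with any analgesic by at most one, however long the follow-up. This gives sharp closed-form bounds on the expected number of such months, under arbitrary unmeasured confounding and without positivity. Their width is at most the mean number of violations. We characterize all deterministic memoryless regimes and additive outcomes with this property; static regimes and the add-on-0 regime never have it. We also bound the total opioid dose under both add-on regimes. For dose-proportional regimes, a patient-level Lipschitz assumption gives sharp bounds on the total opioid dose whenever the dose ratio does not exceed a critical value.

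## 1. Introduction

Stoltenberg et al. (2025) proposed add-on regimes to define the opioid-sparing effect of NSAIDs. Under the add-on-1 regime, each opioid treatment is accompanied by an NSAID, and under the add-on-0 regime, none is. At opioid-free times, both regimes keep the natural NSAID treatment. The authors identified the resulting means under sequential exchangeability and positivity. These conditions are demanding in prescription registries, which do not record pain.

They also noted that opioid use is both the outcome and the event that triggers the intervention. We study what follows from this. If NSAIDs relieve pain, the add-on-1 regime is a negative feedback loop: a missed dose makes a later prescription more likely, and that prescription brings an NSAID with it. Does the regime therefore repair its own violations, and can the repair take the place of exchangeability?

We answer this under two qualitative assumptions on an unobserved patient state, monotonicity and waning. Neither restricts confounding or the size of the treatment effect, and both are compatible with persistent opioid use. When the regime is in force throughout follow-up, we obtain four results.

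1. One NSAID decision changes the expected number of later analgesic months under the add-on-1 regime by at most one. Consequently, this regime minimizes expected analgesic months among all strategies that preserve natural stand-alone NSAID use (Theorem 1 and Corollary 1).
2. The sharp bounds on that minimum are found by counting runs in each patient's record (Theorem 2).
3. The total opioid dose under the add-on-1 regime has an upper bound that depends on recorded analgesic use instead of the remaining follow-up. The sharp upper bound for the add-on-0 regime does grow with the remaining follow-up (Theorem 3).
4. Among deterministic memoryless regimes and additive outcomes, the cost of a violation stays bounded exactly when the regime treats above a threshold and the outcome counts the months above that threshold (Theorem 4).

We then treat NSAID doses proportional to the opioid dose, an extension suggested by Stoltenberg et al. (2025), under a stronger patient-level assumption (Theorem 5).

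Earlier work relaxes exchangeability in other ways. The worst-case bounds of Robins (1989) and Manski (1990) leave every month after the first violation undetermined. Monotone treatment response (Manski 1997) does not remove this loss, as Section 4.3 shows. Han (2024) uses instruments and linear programming, Tan (2025) limits the strength of confounding, and Alvarez and Ferrando (2026) obtain sharp bounds when each confounder acts within one period. Stoltenberg et al. (2026) weaken exchangeability for natural treatment regimes at a single time point. Theorems 1–4 need no instrument or sensitivity parameter, and they allow confounders to persist.

Our argument starts from a standard telescoping identity (Kakade and Langford 2002; Murphy 2003). Ross et al. (2011) combine such an identity with an *assumed* bound on the cost of one deviation. Here that bound is derived, by an interchange argument of the kind used in scheduling (Ross 1983), and is then refined until the causal bounds are sharp. Corollary 1 resembles the least action principle for sandpiles (Fey et al. 2010), which suggested it.

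Section 2 describes the data, and Section 3 defines the regimes. Section 4 gives the assumptions and main results. Section 5 treats dose-proportional regimes, and Section 6 treats censoring and competing events. Sections 7 and 8 cover estimation and a numerical illustration. Proofs are in the Appendix.

## 2. Observed Data

For months $k=0,\ldots,K$, we observe an opioid dose $Y_k\in\mathcal Y$ and an NSAID indicator $A_k\in\{0,1\}$, possibly with covariates. The set $\mathcal Y\subseteq[0,y^*]$ contains $0$ and a largest dose $y^*>0$. We call a patient's data the *record*, and the practice that generated it *usual care*. Overbars denote histories, so $\bar A_k=(A_0,\ldots,A_k)$, and $x_+=\max(x,0)$.

Put $O_k=1\{Y_k>0\}$ and define the *prescription level*

$$
S_k=\begin{cases}\mathsf{none}&\text{if }Y_k=0,\ A_k=0,\\ \mathsf{nsaid}&\text{if }Y_k=0,\ A_k=1,\\ Y_k&\text{if }Y_k>0.\end{cases}
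$$

Levels are ordered with $\mathsf{none}$ lowest, then $\mathsf{nsaid}$, then the positive doses in their usual order. The level does not record whether an opioid was accompanied by an NSAID. That is the decision on which add-on regimes intervene.

## 3. Defining Threshold Regimes

A *rule* is a measurable map $p$ from levels to $\{0,1\}$. The corresponding regime observes the natural level $S_k^p$ in each month and assigns NSAID treatment $p(S_k^p)$. Superscripts indicate counterfactual variables. Three regimes considered by Stoltenberg et al. (2025) have this form.

| Rule | $\mathsf{none}$ | $\mathsf{nsaid}$ | Opioid |
|---|---|---|---|
| Add-on-1, $g_1$ | 0 | 1 | 1 |
| Add-on-0, $g_0$ | 0 | 1 | 0 |
| NSAID exactly with opioids, $d$ | 0 | 0 | 1 |

Constant rules give the static regimes "always" and "never". The opioid-sparing effect is $\psi_1-\psi_0$, where $\psi_j=E\sum_{k=0}^K Y_k^{g_j}$.

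**Definition 1 (Threshold rule).** A rule $p$ is a *threshold rule* if it is nondecreasing and nonconstant. Its *indication* is $Z_k=p(S_k)$, and

$$
\mu_p=E\sum_{k=0}^K p(S_k^p)
$$

is the expected number of indicated months under the regime.

Both $g_1$ and $d$ are threshold rules. The parameter $\mu_{g_1}$ counts months with any analgesic, and $\mu_d$ counts months with opioids. If the added drug is never naturally used alone, the two regimes coincide and both parameters count opioid months.

## 4. Bounding Effects of Add-On Regimes

### 4.1 Assumptions

Let $X_k$ be an unobserved state in a measurable space $\mathcal X_k$. Fix a law for $X_0$, measurable level maps $s_k$, and transition kernels $P_k^a$ from $\mathcal X_k$ to $\mathcal X_{k+1}$ for $a\in\{0,1\}$. We write $P_k^af(x)$ for the mean of $f$ under $P_k^a(x,\cdot)$.

A *strategy* is a process $(X_k,T_k)_{k\le K}$ with $T_k\in\{0,1\}$, adapted to some filtration $(\mathcal F_k)$, such that $X_0$ has the given law and

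$$
\Pr(X_{k+1}\in\cdot\mid\mathcal F_k)=P_k^{T_k}(X_k,\cdot).
$$

Here $T_k$ is the NSAID treatment delivered. The natural level is $S_k=s_k(X_k)$, which also determines $Y_k$.

**Assumption 1 (Consistency).** Usual care is a strategy with $T_k=A_k$. The regime with rule $p$ is the strategy with $T_k=p(S_k)$.

Any consistent collection of counterfactuals can be written in this way. Take $X_k=(U,\bar T_{k-1})$, where the *type* $U$ lists all of the patient's counterfactuals under static regimes. Treatment in usual care may depend on the state and on the entire unobserved past, so confounding is unrestricted.

Now give each $\mathcal X_k$ a preorder, with larger states representing greater need for analgesics. We call a function *increasing* if it preserves order. The conditions below are required for every bounded measurable increasing $f$ and every $k$ for which they are defined.

**Assumption 2 (Monotonicity).** The maps $s_k$ are increasing, and

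$$
P_k^0f\text{ and }P_k^1f\text{ are increasing},\qquad P_k^1f\le P_k^0f. \tag{1}
$$

The first condition in (1) is stochastic monotonicity (Daley 1968). The second says that NSAIDs do not increase later need.

**Assumption 3 (Waning).**

$$
P_k^0P_{k+1}^1f\le P_k^1P_{k+1}^0f. \tag{2}
$$

Suppose that NSAIDs are given in exactly one of two consecutive months. Assumption 3 says that the state after both months is stochastically no worse if they are given in the second. It excludes a window of opportunity in which an early dose achieves something that a later dose cannot.

We give three models that satisfy the assumptions. In each, all parameters may depend on an unobserved type, and only states of the same type are compared.

**Example 1 (Patient-level waning).** For histories of length $k$, write $\bar a\succeq\bar b$ if

$$
\sum_{r=s}^{k-1}a_r\ge\sum_{r=s}^{k-1}b_r\quad\text{for all }0\le s<k.
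$$

Call a response *waning* if $\bar a\succeq\bar b$ implies $S_k^{\bar a}\le S_k^{\bar b}$. Take $X_k=(U,\bar T_{k-1})$, with $(u,\bar a)\le(u,\bar b)$ when $\bar a\succeq\bar b$. Appending the same treatment to two histories preserves $\succeq$. Also $(\bar a,1)\succeq(\bar a,0)$ and $(\bar a,0,1)\succeq(\bar a,1,0)$. Hence Assumptions 2 and 3 hold whenever all responses are waning.

**Example 2 (Persistent opioid use).** Let the state be current opioid use. Under treatment $a$, a non-user starts with probability $\alpha_a$ and a user stops with probability $r_a$. Assumption 2 holds if $\alpha_a+r_a\le1$, $\alpha_1\le\alpha_0$ and $r_1\ge r_0$. Assumption 3 then holds automatically. From either state, the probability of use after treatments $(1,0)$ exceeds that after $(0,1)$ by $\alpha_0r_1-\alpha_1r_0\ge0$.

**Example 3 (Remission).** Let $P_k^0$ be any stochastically monotone kernels on a space with a least state $x_*$, and let the level maps be increasing. Suppose that treatment induces remission with probability $q$, so that $P_k^1f=(1-q)P_k^0f+qf(x_*)$. Then (1) holds, and the right side of (2) exceeds the left by $q\{P_{k+1}^0f(x_*)-f(x_*)\}\ge0$.

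### 4.2 Results

**Theorem 1 (Self-correction).** *Let Assumptions 1–3 hold and let $p$ be a threshold rule. Let $b_k(x)$ be the expected number of later indicated months saved by giving rather than withholding NSAIDs in state $x$ at month $k$, when $p$ is followed afterwards. Then $0\le b_k\le1$. For every strategy,*

$$
\mu_p=E\sum_{k=0}^K\big[\{1-b_k(X_k)\}Z_k+b_k(X_k)T_k\big], \tag{3}
$$

*and therefore*

$$
E\sum_{k=0}^K\min(Z_k,T_k)\le\mu_p\le E\sum_{k=0}^K\max(Z_k,T_k). \tag{4}
$$

The bound $b_k\le1$ depends on the regime that is followed afterwards. In Example 2 with $\alpha_0=\alpha_1=0$, a single NSAID month with no later NSAIDs saves a user about $(r_1-r_0)/r_0$ opioid months over a long follow-up. This number can be arbitrarily large.

**Corollary 1 (Optimality).** *Let Assumptions 1–3 hold.*

*(i) The add-on-1 regime minimizes the expected number of months with any analgesic among all strategies that give NSAIDs whenever $S_k=\mathsf{nsaid}$.*

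*(ii) The expected number of opioid months under the add-on-1 regime is at most $\mu_d$.*

The competitors in (i) include usual care, the add-on-0 regime, and preventive strategies that observe the hidden state.

The bounds (4) can be improved. Write the record as the binary word

$$
Z_0\,A_0\,Z_1\,A_1\cdots Z_{K-1}\,A_{K-1}\,Z_K. \tag{5}
$$

For $j\in\{0,1\}$, let $R_j$ be the number of maximal runs of $j$'s that both begin and end at an $A$-position. Put $N=\sum_{k=0}^KZ_k$, and let $D=\sum_{k<K}1\{A_k\ne p(S_k)\}$ be the number of violations. Each counted run begins at a violation, so $R_0+R_1\le D$.

The *identified set* of a parameter consists of its values in all models that satisfy the assumptions and reproduce the law of the record.

**Theorem 2 (Sharp bounds).** *Under Assumptions 1–3, for every threshold rule $p$ and every law of the record, the identified set of $\mu_p$ is*

$$
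\big[\,E(N-R_0),\ E(N+R_1)\,\big]. \tag{6}
$$

*Its width is at most $E(D)$. Every point is attained by a model as in Example 1. The same holds for records of levels and treatments generated by any strategy, with $T_k$ in place of $A_k$.*

For the add-on-1 regime and usual care, $A_k\le Z_k$, so $R_1=0$. Moreover, $R_0$ is the number of months with an opioid alone that are followed, at some later time, by an analgesic month. Universal co-prescription thus saves between $0$ and $E(R_0)$ analgesic months relative to usual care.

We next consider the total opioid dose. Let $\tau_j$ be the first month with $Y_k>0$ and $A_k\ne j$. Let $\sigma$ be the first month after $\tau_0$ with level $\mathsf{none}$. Each is set to $K$ if no such month exists. Let $R^*$ be the count $R_1$ for the word $O_{\tau_1}A_{\tau_1}\cdots A_{K-1}O_K$.

**Theorem 3 (Total opioid dose).** *Under Assumptions 1–3,*

$$
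E\sum_{k\le\tau_1}Y_k\ \le\ \psi_1\ \le\ E\Big[\sum_{k\le\tau_1}Y_k+y^*\Big(\sum_{k>\tau_1}O_k+R^*\Big)\Big], \tag{7}
$$

$$
E\sum_{k\le\sigma}Y_k\ \le\ \psi_0\ \le\ E\Big[\sum_{k\le\tau_0}Y_k+y^*(K-\tau_0)\Big]. \tag{8}
$$

*For every law of the record, both bounds in (8) and the lower bound in (7) are attained. So is the lower bound on $\psi_1-\psi_0$ obtained by subtraction. The upper bound in (7) is attained if $\mathcal Y=\{0,y^*\}$.*

The coefficient of $y^*$ in (7) is at most the number of recorded analgesic months after $\tau_1$. Subtraction therefore gives an upper bound on the opioid-sparing effect with no term for the remaining follow-up. We do not claim that this bound on the contrast is sharp, or that the upper bound in (7) is sharp for general doses.

### 4.3 Limits of Self-Correction

The next result shows that the outcome must coincide with the trigger.

**Theorem 4 (Characterization).** *Let $p$ be any rule, let $\phi$ be a bounded measurable nonconstant function of the level, and put $\theta=E\sum_{k=0}^K\phi(S_k^p)$. Suppose that Assumptions 1–3 hold and that levels and treatments are recorded under some strategy.*

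*(i) If $p$ is a threshold rule and $\phi=\alpha+\beta p$ for constants $\alpha,\beta$, the identified set of $\theta$ has width at most $|\beta|E(D)$.*

*(ii) Otherwise, there is $\delta>0$, depending only on $p$ and $\phi$, with the following property. For each $K\ge1$, some law of the record has $D=1$ and an identified set of width at least $\delta K$.*

Static regimes and the add-on-0 regime fall under (ii) for every such outcome.

Waning cannot be dropped either. Consider a patient with an opioid alone in month 0, both drugs in month 1, and no analgesic afterwards. Theorem 2 gives $\mu_{g_1}\in[1,2]$. Now suppose that the patient always needs an opioid in month 0, needs one in month 1 exactly when $a_0=0$, and needs one in each later month exactly when $a_1=0$. In all other cases the level is $\mathsf{none}$. This response reproduces the record and satisfies Assumption 2 with the coordinatewise order on histories. It gives $\mu_{g_1}=K$.

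For deterministic transitions, waning is exactly the condition required.

**Proposition 1.** *Suppose that the state spaces are finite and that the transitions are deterministic and satisfy (1). Then (2) holds if and only if, for every choice of increasing level maps, the add-on-1 regime has $b_k\le1$ at all months and states.*

Finally, analgesic months cannot be replaced by opioid months in Corollary 1(i).

**Example 4 (Sign reversal).** Let the level be $\mathsf{none}$ in any month that follows an NSAID month. Otherwise, let it be one opioid unit in even months and $\mathsf{nsaid}$ in odd months. This response is waning, and under static regimes NSAIDs never increase an opioid dose. Under $g_1$, the patient takes an opioid in every even month. Under $g_0$, the patient takes NSAIDs in odd months and no opioid after month 0. Hence $\psi_1-\psi_0=+\lfloor K/2\rfloor$, whereas the contrast of always versus never treating is $-\lfloor K/2\rfloor$.

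## 5. Dose-Proportional Add-On Regimes

Theorem 4 suggests that the total dose can be controlled from both sides if the regime responds to the dose. In this section, $\mathcal Y=[0,y^*]$. The treatment $a_k\ge0$ is the NSAID dose *added* to any natural use for other indications. Its recorded value is $B_k$. The regime $h_\gamma$ adds $\gamma>0$ units of NSAID per unit of opioid, and so leaves opioid-free months alone.

For $\bar u=(u_0,\ldots,u_{k-1})$, put $\rho(\bar u)=\max_{0\le s\le k}\sum_{r=s}^{k-1}u_r$, where an empty sum is zero. We replace Assumptions 1–3 by the following.

**Assumption 4 (Waning with bounded potency).** There is a known $\lambda>0$ such that, for every patient and month, $Y_k=Y_k^{\bar B_{k-1}}$ and

$$
Y_k^{\bar a}-Y_k^{\bar b}\le\lambda\rho(\bar b-\bar a)\quad\text{for all }\bar a,\bar b. \tag{9}
$$

By summation by parts, (9) holds if $Y_k^{\bar a}$ is a nonincreasing 1-Lipschitz function of $\sum_{r<k}w_{k,r}a_r$, with $0\le w_{k,0}\le\cdots\le w_{k,k-1}\le\lambda$. The function and the weights may vary between patients.

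Starting from $\ell_0^+=\ell_0^-=0$, compute from each record

$$
\begin{aligned}
y_k^+&=\min(y^*,\,Y_k+\lambda\ell_k^+),&\qquad \ell_{k+1}^+&=(\ell_k^++B_k-\gamma y_k^+)_+,\\
y_k^-&=(Y_k-\lambda\ell_k^-)_+,& \ell_{k+1}^-&=(\ell_k^-+\gamma y_k^--B_k)_+.
\end{aligned} \tag{10}
$$

**Theorem 5 (Dose-proportional regimes).** *Let Assumption 4 hold.*

*(i) If $\gamma\lambda\le1$, the identified set of $E\sum_{k=0}^KY_k^{h_\gamma}$ is*

$$
\Big[E\sum_{k=0}^Ky_k^-,\ E\sum_{k=0}^Ky_k^+\Big].
$$

*Its width is at most $E\sum_{k<K}|Y_k-B_k/\gamma|$.*

*(ii) If $\gamma\lambda>1$, some law of the record has a single violation of $h_\gamma$ and an identified set of width at least $\lfloor K/2\rfloor\{1-1/(\gamma\lambda)\}y^*/2$.*

Thus $1/\lambda$ is the critical dose ratio. Above it, the regime can overcorrect indefinitely. The proof uses extremal Lipschitz extensions in the manner of McShane (1934); see Khan et al. (2024) for Lipschitz bounds in off-policy evaluation. Its comparison step is related to the argument of Crandall and Tartar (1980).

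## 6. Censoring and Competing Events

The proof of Theorem 2 writes each of $N-R_0$ and $N+R_1$ as a sum of $K+1$ binary terms. The $k$th term depends only on the record through month $k$.

Suppose that records are lost from some month onward, by an arbitrary mechanism that does not alter the underlying process. Replacing the missing terms by $0$ in the lower bound and by $1$ in the upper bound gives valid bounds. They remain sharp. Filling the lost months with level $\mathsf{none}$, or with dose $y^*$, gives complete records with exactly these terms, and Theorem 2 applies to those records.

If treatment does not affect the time of death, that time can be included in the type, with level $\mathsf{none}$ after death. Assumptions 2 and 3 are then required given the time of death. They are hard to justify if NSAIDs affect mortality.

## 7. Estimation

Every endpoint in Theorems 2, 3 and 5(i) is the mean of a bounded statistic that can be computed from one record in $O(K)$ operations. With independent patients, sample means estimate the endpoints without bias. No propensity score or outcome model is needed.

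For fixed $K$, move each estimated endpoint outward by $1.96$ standard errors. By the central limit theorem and Bonferroni's inequality, the resulting interval covers the population interval with limiting probability at least 95%.

## 8. Illustration: Recovery from Opioid Use

We take $K=21$, as in the application of Stoltenberg et al. (2025), with hypothetical parameters. In Example 2, let all patients start on opioids, with $\alpha_0=\alpha_1=0$, $r_0=0.2$ and $r_1=0.4$. In usual care, each opioid month includes an NSAID with probability $0.8$, and NSAIDs are never used alone. The analyst knows only the law of the record. To two decimals, the true value is $\mu_{g_1}=2.50$.

| Assumptions | Identified set for $\mu_{g_1}$ |
|---|---|
| Consistency | $[1.92,\ 9.64]$ |
| Consistency and monotonicity | contains $[2.34,\ 6.8]$ |
| Consistency, monotonicity and waning | $[2.33,\ 2.78]$ |

The first row counts months through $\tau_1$ and leaves the remaining $K-\tau_1$ months undetermined. The last row is (6), with $E(N)\approx1/0.36$ and $E(N-R_0)\approx0.84/0.36$.

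For the middle row, 29.3% of patients have a violation followed by a later co-prescription. A response like the one preceding Proposition 1, placed at those two months, gives these patients 21 opioid months. All other patients have at least one.

As $K$ increases, the first two sets grow linearly, while the last converges.

## 9. Discussion

Under monotonicity and waning, a patient who violates the add-on-1 regime once remains informative about the entire follow-up. Each violation widens the bounds on analgesic months by at most one month for that patient, whatever the reason for it. The same bounds apply to the add-on-1 arm of a trial with imperfect adherence, provided that natural levels are recorded.

The assumptions need subject-matter support. By Theorem 2, usual-care records alone cannot refute them, although experiments that vary the timing of doses can. Automatic renewal of NSAID prescriptions could violate monotonicity. Prevention of chronic pain by early treatment could violate waning.

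The two add-on regimes behave differently. The add-on-0 regime withholds NSAIDs when need is greatest, so a single deviation can persist. For this reason the sharp lower bound on the opioid-sparing effect still depends on the remaining follow-up. When confounding is a concern, the comparison of add-on-1 with usual care, measured in analgesic months, is a useful companion estimand.

## Appendix: Proofs

### A.1 Theorem 1 and Corollary 1

Put $z_k=p\circ s_k$, which is increasing. Define $Q_K^a=a$ and, recursively,

$$
V_k=z_kQ_k^1+(1-z_k)Q_k^0,\qquad Q_k^a=a+P_k^aV_{k+1}\quad(k<K).
$$

Then $V_k(x)$ is the expected number of indicated months from $k$ onward under $p$, starting at $x$. In particular, $\mu_p=EV_0(X_0)$. Put $c_k=Q_k^1-Q_k^0=1-b_k$.

We show by backward induction that $V_k$ is increasing and $0\le c_k\le1$. At $k=K$, we have $V_K=z_K$ and $c_K=1$. Suppose that the claim holds at all months after $k$. By (1), both $Q_k^a$ are increasing and $c_k\le1$. Next,

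$$
P_k^0Q_{k+1}^1\le1+P_k^1Q_{k+1}^0. \tag{11}
$$

For $k=K-1$, both sides equal one. For smaller $k$, this is (2) with $f=V_{k+2}$.

We can write $V_{k+1}$ in two ways:

$$
V_{k+1}=Q_{k+1}^0+z_{k+1}c_{k+1}=Q_{k+1}^1-(1-z_{k+1})c_{k+1}.
$$

In $c_k=1+P_k^1V_{k+1}-P_k^0V_{k+1}$, use the first expression under $P_k^1$ and the second under $P_k^0$. By (11),

$$
c_k\ge P_k^1(z_{k+1}c_{k+1})+P_k^0\{(1-z_{k+1})c_{k+1}\}\ge0. \tag{12}
$$

So $Q_k^a(x)$ is increasing in both $a$ and $x$. Hence $V_k(x)=Q_k^{z_k(x)}(x)$ is increasing, which completes the induction.

Under any strategy,

$$
V_k(X_k)=Q_k^{T_k}(X_k)+(Z_k-T_k)c_k(X_k).
$$

The first term on the right has mean $E\{T_k+V_{k+1}(X_{k+1})\}$ for $k<K$, and mean $E(T_K)$ for $k=K$. Taking means and summing gives (3). Each summand in (3) is a convex combination of $Z_k$ and $T_k$, which gives (4).

For Corollary 1(i), take $p=g_1$. Under any strategy in the stated class, $\max(Z_k,T_k)$ indicates that some analgesic is given, so the upper bound in (4) applies. For (ii), take $p=d$ and apply the lower bound in (4) to the strategy $g_1$, under which $\min(O_k,T_k)=O_k$. ∎

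### A.2 Constructing Compatible Models

**Lemma 1.** *Let $(S_k,T_k)_{k\le K}$ and $(S'_k,T'_k)_{k\le K}$ be two sequences of levels and treatments. Suppose that, for every $k$,*

$$
S'_k>S_k\ \Rightarrow\ \bar T'_{k-1}\not\succeq\bar T_{k-1},\qquad
S'_k<S_k\ \Rightarrow\ \bar T_{k-1}\not\succeq\bar T'_{k-1}.
$$

*Then some waning response produces the levels $S_k$ under $\bar T$ and the levels $S'_k$ under $\bar T'$.*

*Proof.* If $S'_k\ge S_k$, let $S_k^{\bar a}=S_k$ when $\bar a\succeq\bar T_{k-1}$, and let $S_k^{\bar a}=S'_k$ otherwise. If $S'_k<S_k$, let $S_k^{\bar a}=S_k$ when $\bar T_{k-1}\succeq\bar a$, and let $S_k^{\bar a}=S'_k$ otherwise. Transitivity of $\succeq$ makes the response waning, and the hypotheses give the required values. ∎

To use the lemma, draw a type $U$ from the law of the whole record. Assign it a *target path* $(S',T')$ with $T'_k=p(S'_k)$, and give it the response from the lemma. Let the observed strategy deliver the treatments listed in $U$, and read any covariates from $U$.

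By Example 1, this model satisfies Assumptions 1–3. It reproduces the law of the record, and under $p$ each patient follows the target path. Adding an independent coin to $U$ mixes two such models, so all values between two attained means are attained.

### A.3 Theorem 2

We work with an arbitrary strategy and abbreviate $b_k(X_k)$ to $b_k$. Since $b_K=0$, equation (3) gives

$$
\mu_p-E(N)=E\sum_{k<K}(T_k-Z_k)b_k. \tag{13}
$$

Keeping only the term of (12) that corresponds to the delivered treatment gives

$$
1-b_k\ge E\big[1\{Z_{k+1}=T_k\}(1-b_{k+1})\mid\mathcal F_k\big]. \tag{14}
$$

*Validity.* Put $I_{-1}=0$ and $I_k=T_k(1-Z_k+Z_kI_{k-1})$. Then $I_k$ is $\mathcal F_k$-measurable. It indicates that $T_k$ belongs to a maximal run of ones that begins at a treatment position. Therefore

$$
R_1=\sum_{k<K}I_k(1-Z_{k+1}).
$$

We have $T_k-Z_k\le I_k-Z_kI_{k-1}$. Equality holds if $Z_k=0$ or $T_k=1$, and in the remaining case the inequality reads $-1\le-I_{k-1}$. Using $b_k\ge0$, $I_{-1}=0$ and $b_K=0$,

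$$
\sum_{k<K}(T_k-Z_k)b_k\le\sum_{k<K}I_k(b_k-Z_{k+1}b_{k+1}).
$$

On $\{I_k=1\}$ we have $T_k=1$, so (14) becomes

$$
E[b_k-Z_{k+1}b_{k+1}\mid\mathcal F_k]\le E[1-Z_{k+1}\mid\mathcal F_k].
$$

With (13), this proves $\mu_p-E(N)\le E(R_1)$.

Replacing $(Z,T)$ by $(1-Z,1-T)$ leaves (14) unchanged, reverses the sign of the right side of (13), and exchanges $R_1$ with $R_0$. The same calculation therefore gives $E(N)-\mu_p\le E(R_0)$.

*Sharpness.* Put $T'_k=\max(Z_k,I_{k-1})$, so that $\sum_{k\le K}T'_k=N+R_1$. Let $S'_k=S_k$ if $T'_k=Z_k$, and let $S'_k=y^*$ otherwise. Then $T'_k=p(S'_k)$. We claim that

$$
I_k=1\ \Rightarrow\ \sum_{r=s}^kT'_r<\sum_{r=s}^kT_r\ \text{ for some }s\le k. \tag{15}
$$

Suppose that $I_k=1$, so $T_k=1$. If $T'_k=0$, take $s=k$. If $T'_k=1$, then $I_{k-1}=1$. This follows from the definition of $I_k$ when $Z_k=1$, and from that of $T'_k$ when $Z_k=0$. By induction, some $s$ works at $k-1$. It also works at $k$, because $T'_k=T_k$. This proves (15).

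The target path never lowers a level, and it raises $S_k$ only when $I_{k-1}=1$. By (15), Lemma 1 applies, and the upper bound is attained.

For the lower bound, let $J_k$ be $I_k$ computed from $(1-Z,1-T)$. Put $T'_k=Z_k(1-J_{k-1})$, so that $\sum_{k\le K}T'_k=N-R_0$. Let $S'_k=S_k$ if $T'_k=Z_k$, and let $S'_k=\mathsf{none}$ otherwise. Applied to the complemented sequences, (15) shows that $J_{k-1}=1$ implies $\bar T_{k-1}\not\succeq\bar T'_{k-1}$. Lemma 1 applies again, and mixing gives the whole interval. ∎

### A.4 Theorem 3

Let $H_k^j(x)$ be the expected total dose after month $k$ when $g_j$ is followed from month $k$ in state $x$. On the event $\{\tau_j>k\}\in\mathcal F_k$, usual care agrees with $g_j$ at month $k$. Hence $\sum_{t\le k}Y_t+H_k^j(X_k)$, stopped at $\tau_j$, is a martingale, and

$$
\psi_j=E\Big[\sum_{k\le\tau_j}Y_k+H_{\tau_j}^j(X_{\tau_j})\Big]. \tag{16}
$$

Since $0\le H_k^j\le y^*(K-k)$, the lower bound in (7) and the upper bound in (8) follow.

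*Upper bound in (7).* Let $V_k$ be the function in Section A.1 for the rule $d$. Apply Corollary 1(ii) to the model started at month $k$ in a state $x$ with positive dose. This gives $H_k^1(x)\le y^*\{V_k(x)-1\}$.

For $k<K$, usual care conditional on $\{\tau_1=k\}$ is a strategy from month $k$ onward, because this event belongs to $\mathcal F_k$. Theorem 2 gives

$$
E[V_k(X_k)\mid\tau_1=k]\le E\Big[1+\sum_{t>k}O_t+R^*\Bigm|\tau_1=k\Big].
$$

Substitute both inequalities in (16), using $H_K^1=0$.

*Lower bound in (8).* Let $y_k(x)$ be the dose in state $x$. Put $W_K=y_K$ and

$$
W_k(x)=1\{s_k(x)\ne\mathsf{none}\}\big\{y_k(x)+P_k^{g_0(s_k(x))}W_{k+1}(x)\big\}.
$$

This is the expected dose under $g_0$ from month $k$ until the first month without analgesics. Thus $0\le W_k\le y_k+H_k^0$.

The rule $g_0$ is nonincreasing on levels above $\mathsf{none}$. By (1) and backward induction, each $W_k$ is therefore increasing. In usual care $A_k\ge g_0(S_k)$, so (1) also gives

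$$
W_k(X_k)\ge Y_k+E[W_{k+1}(X_{k+1})\mid\mathcal F_k]\quad\text{on }\{S_k\ne\mathsf{none}\}.
$$

Summing over $\tau_0\le k<\sigma$ and using $W_\sigma(X_\sigma)=Y_\sigma$ yields $EW_{\tau_0}(X_{\tau_0})\ge E\sum_{k=\tau_0}^{\sigma}Y_k$. The bound now follows from (16).

*Attaining the lower bound in (7) and the upper bound in (8) together.* Given a record, let $S_k^{\bar a}$ equal $\min(S_k,\mathsf{nsaid})$, $S_k$ or $y^*$, according as $\sum_{r<k}(a_r-A_r)$ is positive, zero or negative. This response is waning and reproduces the record.

Under $g_1$, the sum is positive in all months after $\tau_1$, because the regime then gives $1\{S_k\ne\mathsf{none}\}\ge A_k$. No further opioids are used. Under $g_0$, the sum is negative in all months after $\tau_0$, and every later dose is $y^*$. One model thus attains both bounds, and hence the lower bound on the contrast.

*Attaining the lower bound in (8).* If no month after $\tau_0$ has level $\mathsf{none}$, take $S'=S$. Otherwise, take $S'_k=S_k$ for $k<\sigma$, $S'_\sigma=\mathsf{nsaid}$, and $S'_k=\min(S_k,\mathsf{nsaid})$ for $k>\sigma$. Put $T'_k=g_0(S'_k)$.

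In the second case, $T'_k\le A_k$ before $\sigma$, with strict inequality at $\tau_0$. This permits the raised level at $\sigma$. From $\sigma$ onward, $T'_k\ge A_k$, with strict inequality at $\sigma$. This permits every later lowered level. Lemma 1 applies, and the total dose is $\sum_{k\le\sigma}Y_k$.

*Attaining the upper bound in (7) when $\mathcal Y=\{0,y^*\}$.* Keep the recorded levels through $\tau_1$, and put $T'_k=g_1(S'_k)$ throughout. If $\tau_1<K$, compute $I_k$ from the word that defines $R^*$, so that $I_{\tau_1}=0$. For $k>\tau_1$, let $S'_k=y^*$ if $\max(O_k,I_{k-1})=1$, and let $S'_k=\mathsf{none}$ otherwise. This path has the required total dose.

A level is raised only when $I_{k-1}=1$, which (15) permits. A level is lowered only when $I_{k-1}=0$. For $\tau_1<t<K$, we have $T'_t-A_t\ge I_{t-1}-I_t$: equality holds if $A_t=1$, and $I_t=0$ if $A_t=0$. Since $T'_{\tau_1}-A_{\tau_1}=1$,

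$$
\sum_{t=\tau_1}^{k-1}(T'_t-A_t)\ge1-I_{k-1}.
$$

So $I_{k-1}=0$ implies $\bar A_{k-1}\not\succeq\bar T'_{k-1}$, and Lemma 1 applies. ∎

### A.5 Theorem 4 and Proposition 1

Part (i) follows from Theorem 2. For (ii), we first find levels $s<s'$ with

$$
\phi(s)\ne\phi(s')\quad\text{and}\quad p(s)\ge p(s').
$$

Suppose that there are none. Then $\phi$ is constant on each of $\{p=0\}$ and $\{p=1\}$. As $\phi$ is nonconstant, both sets are nonempty and the two constants differ. No level in $\{p=1\}$ can then lie below a level in $\{p=0\}$. This puts us in case (i), a contradiction.

Fix such $s,s'$ and let $\delta=|\phi(s)-\phi(s')|$. Consider the waning response with $S_0=y^*$ and, for $k\ge1$,

$$
S_k^{\bar a}=\begin{cases}s&\text{if }\sum_{r<k}a_r\ge1+(k-1)p(s),\\ s'&\text{otherwise.}\end{cases}
$$

Let $p$ be followed from month 1. By induction, $a_0=1$ gives level $s$ in all later months. Because $p(s')\le p(s)$, the choice $a_0=0$ gives level $s'$ in all later months.

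Let the observed strategy violate $p$ in month 0 only. The record then stays at one of the two levels, while the regime stays at the other. A response that ignores treatment and always returns the recorded levels produces the same record. The two values of $\theta$ differ by $\delta K$. ∎

For Proposition 1, sufficiency is Theorem 1. Write the transitions as maps $F_k^a$. Indicators of upper sets are increasing, so (1) says that these maps preserve order and that $F_k^1x\le F_k^0x$.

If (2) fails, there are $k$ and $x$ with

$$
u:=F_{k+1}^1F_k^0x\ \not\le\ v:=F_{k+1}^0F_k^1x.
$$

Then $F_k^0x\not\le F_k^1x$, since otherwise $u\le F_{k+1}^1F_k^1x\le v$.

Assign level $y^*$ to states at least $F_k^0x$ at month $k+1$, and to states at least $u$ at month $k+2$. Assign level $\mathsf{none}$ everywhere else. These maps are increasing. Withholding NSAIDs at $(k,x)$ and then following $g_1$ gives two later analgesic months, whereas giving them gives none. Hence $b_k(x)=2$. ∎

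### A.6 Theorem 5

The function $\rho$ is nonnegative, subadditive and positively homogeneous. It also satisfies

$$
\rho(u_0,\ldots,u_k)=\{\rho(u_0,\ldots,u_{k-1})+u_k\}_+. \tag{17}
$$

*(i)* Fix a record and define

$$
F_k^+(\bar a)=\min\{y^*,\,Y_k+\lambda\rho(\bar B_{k-1}-\bar a)\},\qquad
F_k^-(\bar a)=\{Y_k-\lambda\rho(\bar a-\bar B_{k-1})\}_+.
$$

Both responses reproduce the record, and both satisfy (9) by subadditivity. By (9), every admissible response lies between them. By (17), their dose paths under $h_\gamma$ are the sequences $y^+$ and $y^-$ in (10).

It remains to show that ordered responses have ordered total doses. Let $F\le F'$ satisfy (9), with dose paths $y$ and $y'$ under $h_\gamma$. Put $\Delta_k=\sum_{t<k}(y_t-y'_t)$. Since $\gamma\lambda\le1$,

$$
y_k-y'_k\le F'_k(\gamma\bar y_{k-1})-F'_k(\gamma\bar y'_{k-1})
\le\rho(\bar y'_{k-1}-\bar y_{k-1})=\max_{s\le k}\Delta_s-\Delta_k.
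$$

Thus $\Delta_{k+1}\le\max_{s\le k}\Delta_s$. As $\Delta_0=0$, induction gives $\Delta_{K+1}\le0$. This proves validity. Assigning $F^-$ or $F^+$ to every record attains the endpoints, and mixing gives the interval.

For the width, put $e_k=\gamma(y_k^+-Y_k)$. Then $0\le e_k\le\ell_k^+$, so

$$
\ell_{k+1}^+\le\ell_k^+-e_k+(B_k-\gamma Y_k)_+.
$$

Summing over $k<K$ and using $e_K\le\ell_K^+$ gives

$$
\gamma\sum_{k\le K}(y_k^+-Y_k)\le\sum_{k<K}(B_k-\gamma Y_k)_+.
$$

The same argument gives $\gamma\sum_{k\le K}(Y_k-y_k^-)\le\sum_{k<K}(\gamma Y_k-B_k)_+$. Adding the two proves the width bound.

*(ii)* Put $q=\gamma\lambda>1$ and $\eta=y^*/(2q)$. Take the record with $Y_k=y^*/2$ for all $k$, with $B_0=0$, and with $B_k=\gamma Y_k$ for $k\ge1$.

Define the target doses $y_k=Y_k+u_k$. Here $u_{2i-1}=-\eta$ and $u_{2i}=q\eta$ for $1\le i\le\lfloor K/2\rfloor$, and all other $u_k$ are zero. These doses lie in $[0,y^*]$.

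When $u_k=-\eta$, the sum over the whole history gives $\lambda\rho(\gamma\bar y_{k-1}-\bar B_{k-1})\ge qy^*/2\ge\eta$. When $u_k=q\eta$, the last term alone gives $\lambda\rho(\bar B_{k-1}-\gamma\bar y_{k-1})\ge q\eta$. Consequently,

$$
F_k(\bar a)=\min\big\{y^*,\ Y_k+\lambda\rho(\bar B_{k-1}-\bar a),\ y_k+\lambda\rho(\gamma\bar y_{k-1}-\bar a)\big\}
$$

equals $Y_k$ at $\bar B_{k-1}$ and $y_k$ at $\gamma\bar y_{k-1}$. It satisfies (9) by subadditivity.

Under $h_\gamma$, its total dose exceeds the recorded total by $\lfloor K/2\rfloor(q-1)\eta$. The response that ignores treatment attains the recorded total, which proves the claim. ∎
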